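\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\title{The time horizon of Kurtz's strong diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\maketitle

\begin{abstract}
Let $X^N$ be a density dependent Markov chain with scale parameter $N$, and let $Y^N$ be its diffusion approximation. The jump rates are finite in number, bounded, bounded away from zero, and have bounded Lipschitz gradients. No stability is assumed for the limiting differential equation. For every accuracy $C\ln N/N\leq\eta\leq1$, we couple the two processes so that, with probability tending to one, they stay within distance $\eta$ up to any time $o(N\ln(N\eta))$. In particular, Kurtz's rate $\ln N/N$ holds up to times $o(N\ln\ln N)$, whereas Gronwall's lemma gives no information beyond times of order $\ln N$. Planar examples show that the horizon $N\ln(N\eta)$ is optimal in this class, for accuracies $\eta\leq1/4$ such that $\eta$ is non-increasing and $N\eta$ is non-decreasing in $N$.
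\end{abstract}

\section{Introduction}

Let $\zeta_1,\dots,\zeta_m\in\R^d$ be jump vectors and $\beta_1,\dots,\beta_m:\R^d\to\R_+$ be rate functions. The density dependent chain $X^N$ jumps from $x$ to $x+\zeta_k/N$ at rate $N\beta_k(x)$. Its fluid limit is the equation $\dot x=\sum_k\zeta_k\beta_k(x)$. Its diffusion approximation, also called the chemical Langevin equation, is
\begin{equation*}
dY^N(t)=\sum_{k=1}^m\zeta_k\beta_k(Y^N(t))\,dt+\frac1{\sqrt N}\sum_{k=1}^m\zeta_k\sqrt{\beta_k(Y^N(t))}\,dW_k(t),
\end{equation*}
where the $W_k$ are independent Brownian motions. Both processes start from the same point $x_0$.

Using the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT}, Kurtz \cite{Kurtz78} coupled $X^N$ and $Y^N$ on a fixed interval $[0,T]$ with an error of order $\ln N/N$; see also \cite[Chapter 11]{EK}. The constant comes from Gronwall's lemma and grows exponentially with $T$. It is natural to ask how long the approximation really lasts.

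One approach is to make Kurtz's estimate uniform in time. Chevallier \cite{Chevallier} proves a modulus of continuity for Brownian motion on the whole half-line, together with a stability inequality for time-changed diffusions. For two small noise diffusions whose coefficients differ by $O(1/N)$, this gives a bound $\Xi\,e^{Ct}\ln N/N$ with one random variable $\Xi$ for all $t$. Because of the exponential factor, such a bound is informative only for $t=O(\ln N)$.

Another approach is to assume that the dynamics is stable. Near an exponentially stable equilibrium, Prodhomme \cite{Prodhomme} concatenates couplings of Kurtz's type. He shows that the Gaussian approximation keeps an accuracy $\eta$, with $C\ln N/N\leq\eta\ll1$, for a time $e^{cN\eta}$. Near a stable limit cycle, the phase has been studied over long times in \cite{GPS,BM}. These results do not cover saddle points or chaotic attractors, where errors are amplified. To our knowledge, no horizon longer than $\ln N$ was known for general dynamics.

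We determine the general horizon under the following assumption. It asks for more regularity and positivity than \cite{Kurtz78}, but for no stability.

\begin{assumption}\label{ass}
There is $K\geq1$ such that, for all $k$, $|\zeta_k|\leq K$, $K^{-1}\leq\beta_k\leq K$, $|\nabla\beta_k|\leq K$, and $\nabla\beta_k$ is $K$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is $C=C(K,m)$ with the following property. For all $N\geq2$, $x_0\in\R^d$ and $C\ln N/N\leq\eta\leq1$, there is a coupling of $X^N$ and $Y^N$ such that, for all $T\geq0$,
\begin{equation}\label{eq:main}
\Pro\Big(\sup_{t\leq T}|X^N(t)-Y^N(t)|>\eta\Big)\leq\frac{C}{\sqrt N}\sqrt{1+\frac{T}{\ln(N\eta)}}.
\end{equation}
\end{theorem}

Thus the accuracy $C\ln N/N$ lasts for times $o(N\ln\ln N)$, and the accuracy $N^{-1+\alpha}$, for any $\alpha\in(0,1]$, lasts for times $o(N\ln N)$. Our second result shows that both horizons are optimal, and so is the square root in \eqref{eq:main}.

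\begin{theorem}\label{thm:lower}
Let $\eta_N>0$ be such that $N\eta_N\to\infty$ and, for $N$ large, $\eta_N\leq1/4$, $\eta_N$ is non-increasing and $N\eta_N$ is non-decreasing. There is a model in $\R^2$ with five smooth rates, which does not depend on $N$ and satisfies Assumption \ref{ass} with an absolute constant $K$, such that for $x_0=0$, all $s>0$ and all couplings of $X^N$ and $Y^N$,
\begin{equation*}
\liminf_{N\to\infty}\Pro\Big(\sup_{t\leq sN\ln(N\eta_N)}|X^N(t)-Y^N(t)|>\eta_N\Big)\geq\Pro\big(|G|\leq c\sqrt s\big).
\end{equation*}
Here $G$ is a standard Gaussian variable and $c>0$ is an absolute constant.
\end{theorem}

The scale $N\ln(N\eta)$ can be explained as follows. In one unit of time, the two processes separate by about $1/N$, while the noise has size $N^{-1/2}$. An extra drift can cancel this gap at a relative entropy cost of order $1/N$. This is the idea of generalized couplings in ergodic theory \cite{Hairer,KS}, and it leads to the horizon $N$. However, a gap of size $1/N$ needs a time $L\asymp\ln(N\eta)$ to reach $\eta$. We show that the cost $1/N$ has to be paid only once per block of length $L$. The rest of the entropy is removed by a displacement of the noise which essentially leaves the end of the block unchanged. The resulting coupling is not Markovian.

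Section \ref{sec:about} contains the proof of Theorem \ref{thm:lower}. Section \ref{sec:stability} refines the stability inequality of \cite{Kurtz78,Chevallier} into a linearization of the random clocks. Two consequences of Theorem \ref{thm:main} are stated in Section \ref{sec:applications}, and Section \ref{sec:proof} is devoted to its proof.

\section{About the horizon}
\label{sec:about}

\begin{remark}
The lower bound on the rates cannot be dropped from Theorem \ref{thm:main}. Take $d=m=1$, $\zeta_1=1$, $\beta_1(x)=x$ on $[0,1]$, and $x_0=1/N$. With probability tending to one, the chain reaches $1$ before time $2\ln N$. With probability tending to $e^{-2}$, the diffusion is absorbed at $0$ before reaching $1/2$. So every coupling fails at logarithmic times with probability bounded away from zero.
\end{remark}

We now prove Theorem \ref{thm:lower}. In the example, the first coordinate is repeatedly pulled towards $0$ and then expelled. The diffusion leaves on either side with equal probability. The chain has a bias of order $N^{-1/2}$, which becomes visible after about $N$ trials. In this section, $c$ and $C$ denote positive absolute constants.

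\subsection{The example}

Choose $j_0$ such that the conditions on $\eta_j$ hold for $j\geq j_0$ and $j_0\eta_{j_0}\geq2$. Put $\ell_j=4\ln(j\eta_j)$ for $j\geq j_0$, $\ell_j=\ell_{j_0}$ for $j<j_0$, and $t_j=10(\ell_1+\dots+\ell_j)$. We use three smooth functions, bounded together with each of their derivatives by absolute constants:
\begin{itemize}
\item $\lambda:\R\to[-1,1]$ equals $1$ on the intervals $[t_j-\ell_j,t_j+\ell_j]$, and $-1$ at distance at least $1$ from their union;
\item $f$ is non-decreasing, and $f(u)=u$ on $[-1,1]$;
\item $f_0$ is supported in $[-2,2]$, and $f_0(u)=u$ on $[-1,1]$.
\end{itemize}
Write $(u,v)$ for the state and set $F(u,v)=-f(u)+(1+\lambda(v))f_0(u)$. Note that $F(u,v)=\lambda(v)u$ for $|u|\leq1$. The jump $(0,1)$ has rate $1$, and the jumps $(\pm1,0)$ and $(\pm2,0)$ have rates
\begin{equation*}
\beta_{\pm1}=K_0\pm\frac{4F-1}{6},\qquad\beta_{\pm2}=K_0\pm\frac{1-F}{12},
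\end{equation*}
where the constant $K_0$ is large enough for all rates to be at least $1$. Then
\begin{equation}\label{eq:moments}
\sum_kk\beta_k=F,\qquad\sum_kk^2\beta_k=10K_0,\qquad\sum_kk^3\beta_k=1.
\end{equation}

Fix $\omega>0$. Put $n=\lfloor\omega N\rfloor$, $\eta=\eta_N$, $\ell=\ell_N$ and $T=t_{2n}$. The monotonicity conditions give $\ell_j=\ell+O_\omega(1)$ for $n\leq j\leq2n$. Since $\ell\to\infty$, we have $T\leq81\,\omega N\ln(N\eta)$ for $N$ large.

Let $(u(t),v(t))$ be either the chain or the diffusion, and let $M(t)=u(t)-\int_0^tF(u,v)\,ds$. Let $(G_j)$ be independent standard Gaussian variables, independent of the process. We use two events:
\begin{itemize}
\item $\Omega_v$: on $[0,T]$, $|v(t)-t|\leq\ell/10$, and $v(t)-t$ oscillates by at most $N^{-1/3}$ on each interval of length $1$;
\item $\Omega_u$: on $[0,T]$, $M$ oscillates by at most $N^{-1/3}$ on each interval of length $1$, and $|G_j|\leq N^{1/6}$ for $j\leq2n$.
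\end{itemize}
Their probabilities tend to one. This follows from Doob's inequality, since $T/(N\ell^2)\to0$, and from Bernstein's inequality with a union bound.

For $n<j\leq2n$, let $s_j=t_j-5\ell$ and let $m_j$ be the first time at which $v\geq t_j-\ell_j$. On $\Omega_v$ and for $N$ large, $t_j-m_j\in[0.8\ell,1.2\ell]$. Moreover, $\lambda(v(t))$ equals $-1$ on $[s_j-\ell,m_j-2]$ and $1$ on $[m_j+2,t_j]$. Hence $g(t)=\exp(-\int_{m_j}^t\lambda(v(s))\,ds)$ satisfies
\begin{equation}\label{eq:g}
c\,e^{-|t-m_j|}\leq g(t)\leq C\,e^{-|t-m_j|},\qquad s_j\leq t\leq t_j.
\end{equation}
Define
\begin{equation*}
S_j=\sqrt N\int_{s_j}^{t_j}g\,dM+g(t_j)G_j,\qquad
\Delta_j=u(t_j)-\exp\Big(\int_{s_j}^{t_j}\lambda(v(s))\,ds\Big)u(s_j)+\frac{G_j}{\sqrt N}.
\end{equation*}
The exponential in $\Delta_j$ equals $g(s_j)/g(t_j)$, which is at most $Ce^{-2\ell}$ on $\Omega_v$.

\begin{lemma}\label{lem:sign}
Fix $\gamma>0$. For $N$ large, the following holds on $\Omega_u\cap\Omega_v$. If $|S_j|>\gamma/\sqrt N$, then $|\Delta_j|>\eta$ and $\Delta_j$ has the sign of $S_j$.
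\end{lemma}
\begin{proof}
For $|u|\geq2$, the drift points inwards with speed at least $1$, so $|u|\leq3$ on $[0,T]$. The drift is $-f(u)$ during $[s_j-\ell,s_j]$, so $|u(s_j)|\leq1/2$. Integration by parts on unit intervals and \eqref{eq:g} give
\begin{equation}\label{eq:gM}
\Big|\int_a^bg\,dM\Big|\leq CN^{-1/3}\max_{[a,b]}g,\qquad s_j\leq a\leq b\leq t_j.
\end{equation}
Let $\tau$ be the first time after $s_j$ at which $|u|\geq1$. For $s_j\leq t\leq\tau\wedge t_j$,
\begin{equation}\label{eq:lin}
g(t)u(t)=g(s_j)u(s_j)+\int_{s_j}^tg\,dM.
\end{equation}

If $\tau>t_j$, then $\Delta_j=S_j/(\sqrt Ng(t_j))$, so that $|\Delta_j|\geq c\gamma(N\eta)^3/N>\eta$.

If $\tau\leq t_j$, then \eqref{eq:gM} and \eqref{eq:lin} force $\tau>m_j+2$. On $[\tau,t_j]$, the drift points outwards with speed at least $1/2$ when $1/2\leq|u|\leq1$. So $u$ keeps its sign and $|u(t_j)|\geq1/2$. Thus $\Delta_j$ has the sign of $u(\tau)$, and $|\Delta_j|>1/4$. Finally, \eqref{eq:g}--\eqref{eq:lin} give $S_j/\sqrt N=g(\tau)(u(\tau)+o(1))$, which has the same sign.
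\end{proof}

\begin{lemma}\label{lem:bias}
There are absolute constants $\kappa,\gamma>0$ such that the following holds for $N$ large. Conditionally on a path $v$ in $\Omega_v$, on $u$ up to time $s_j$ and on $(G_i)_{i<j}$,
\begin{equation*}
\Pro\Big(S_j<-\frac\gamma{\sqrt N}\Big)\geq\frac12+\frac{3\kappa}{\sqrt N}\ \text{ for the chain},\qquad
\Pro\Big(S_j>\frac\gamma{\sqrt N}\Big)\geq\frac12-\frac{\kappa}{\sqrt N}\ \text{ for the diffusion}.
\end{equation*}
\end{lemma}
\begin{proof}
The coordinate $v$ is autonomous and driven by its own noise. After conditioning, $g$ is deterministic and $M$ is still a martingale. By \eqref{eq:g}, both $\varsigma^2=10K_0\int_{s_j}^{t_j}g^2+g(t_j)^2$ and $\mu=\int_{s_j}^{t_j}g^3$ lie in $[c,C]$. For the diffusion, $S_j$ has law $\mathcal N(0,\varsigma^2)$ by \eqref{eq:moments}.

For the chain, fix $Q\geq1$ and let $|\theta|\leq Q\sqrt N$. Put
\begin{equation*}
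\psi_t=N\sum_k\beta_k(u(t),v(t))\big(e^{ikx_t}-1-ikx_t\big),\qquad x_t=\theta g(t)/\sqrt N,
\end{equation*}
and let $\psi^0_t$ be the deterministic quantity obtained by replacing $F$ with $0$. Then
\begin{equation*}
\psi_t-\psi_t^0=iNF\Big[\tfrac43(\sin x_t-x_t)-\tfrac16(\sin2x_t-2x_t)\Big]=O(N|x_t|^5).
\end{equation*}
Let $\Psi_t=\int_t^{t_j}\psi_s^0\,ds-\theta^2g(t_j)^2/2$. We always have $\operatorname{Re}\psi_t^0\leq0$. When $|x_t|\leq1$, which holds for $t\geq m_j+C_Q$, we have $\operatorname{Re}\psi^0_t\leq-c\theta^2g(t)^2$. By \eqref{eq:g}, it follows that $\operatorname{Re}\Psi_t\leq-c_Q\theta^2g(t)^2$ for all $t$, and that $\operatorname{Re}\Psi_{s_j}\leq-c_Q\theta^2$. Differentiating $t\mapsto e^{\Psi_t}\,\E\exp(i\theta\sqrt N\int_{s_j}^tg\,dM)$, we get
\begin{equation*}
\big|\E e^{i\theta S_j}-e^{\Psi_{s_j}}\big|\leq CN^{-3/2}\int_{s_j}^{t_j}|\theta g|^5e^{-c_Q\theta^2g^2}\,dt\leq C_QN^{-3/2}|\theta|.
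\end{equation*}
By \eqref{eq:moments}, $\Psi_{s_j}=-\varsigma^2\theta^2/2-i\mu\theta^3/(6\sqrt N)+O(\theta^4/N)$. Therefore
\begin{equation*}
\Big|e^{\Psi_{s_j}}-e^{-\varsigma^2\theta^2/2}\Big(1-\frac{i\mu\theta^3}{6\sqrt N}\Big)\Big|\leq\frac CN(\theta^4+\theta^6)e^{-c_Q\theta^2}.
\end{equation*}
Esseen's smoothing inequality \cite[XVI.3]{Feller}, with cutoff $Q\sqrt N$, gives uniformly in $r$
\begin{equation*}
\Big|\Pro(S_j\leq\varsigma r)-\Pro(G\leq r)-\frac{\mu(1-r^2)e^{-r^2/2}}{6\varsigma^3\sqrt{2\pi N}}\Big|\leq\frac{C}{Q\sqrt N}+\frac{C_Q}N.
\end{equation*}
At $r=0$, the correction term is at least $c/\sqrt N$. It remains to choose $Q$ large, then $\kappa$ small, then $\gamma$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take any coupling, and use the same variables $G_j$, independent of the coupling, for both processes. Let $n_X$ count the indices $j\in(n,2n]$ with $S_j^X<-\gamma/\sqrt N$, and let $n_Y$ count those with $S_j^Y>\gamma/\sqrt N$. By Lemma \ref{lem:bias}, each count stochastically dominates a binomial variable, conditionally on the event $\Omega_v$ of its own process. By the central limit theorem, each of the events
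\begin{equation*}
n_X>\frac n2+\frac{2\kappa n}{\sqrt N},\qquad n_Y>\frac n2-\frac{2\kappa n}{\sqrt N}
\end{equation*}
has probability at least $\Pro(G\leq2\kappa\sqrt\omega)-o(1)$. So, with probability at least $\Pro(|G|\leq2\kappa\sqrt\omega)-o(1)$, they both hold, together with $\Omega_u\cap\Omega_v$ for both processes.

In that case $n_X+n_Y>n$, so some index $j$ is counted twice. Lemma \ref{lem:sign} gives $\Delta_j^Y-\Delta_j^X>2\eta$. If the two paths were within distance $\eta$ on $[0,T]$, the definition of $\Delta_j$ would give
\begin{equation*}
|\Delta_j^Y-\Delta_j^X|\leq\eta+C(1+\ell)e^{-2\ell}\eta\leq2\eta,
\end{equation*}
a contradiction. Taking $\omega=s/81$ ends the proof.\qed

\section{Stability inequality for the clocks}
\label{sec:stability}

\subsection{Setting}

The processes $X^N$ and $Y^N$ are the images, under $z\mapsto x_0+\sum_kz_k\zeta_k$, of the chain and the diffusion in $\R^m$ whose jumps are the canonical basis vectors and whose rates are $\beta_k(x_0+\sum_iz_i\zeta_i)$. So, after changing $K$, it is enough to prove Theorem \ref{thm:main} when $d=m$ and $(\zeta_k)$ is the canonical basis. We assume this here and in Section \ref{sec:proof}. We write $\beta=(\beta_k)$ and drop the superscript $N$.

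From now on, constants $C$ depend only on $K$ and $m$, and $N$ is larger than such a constant. We fix an integer $1\leq L\leq c_0\ln N$. The constant $c_0=c_0(K,m)\leq1$ is so small that the finitely many factors $e^{CL}$ which appear below are at most $N^{1/1000}$. We put
\begin{equation*}
h=N^{-2/5},\qquad L'=L+h.
\end{equation*}

For a family of functions $f=(f_k)$ and a vector $u\in\R_+^m$, write $f(u)=(f_k(u_k))_k$. The chain started at $x$ and the diffusion started at $y$ have the representations
\begin{equation}\label{eq:tc}
\begin{cases}
N(X(t)-x)=P(\Lambda^X(t)),&\Lambda^X(t)=N\int_0^t\beta(X(s))\,ds,\\[2pt]
N(Y(t)-y)=\Lambda^Y(t)+B(\Lambda^Y(t)),&\Lambda^Y(t)=N\int_0^t\beta(Y(s))\,ds.
\end{cases}
\end{equation}
Here the $P_k$ are independent unit Poisson processes and, by Knight's theorem, the $B_k$ are independent Brownian motions.

We do not need $Y$ to be a function of $B$, which is a delicate question (see \cite[Example 3.8]{Kurtz14}). Instead, let $\mathbf Q_y$ be the law of the diffusion, and let $\mathsf K_y(B,\cdot)$ be its conditional law given $B$, chosen measurably in $y$. Denote relative entropy by $H(\cdot\,|\,\cdot)$. Write $\Ent(B)$ for the entropy of the law of $B$ with respect to Wiener measure; for a random vector, the reference is the standard Gaussian law. Suppose that $B$ is any process with $\Ent(B)<\infty$, and draw $Y$ from $\mathsf K_y(B,\cdot)$. Then the second line of \eqref{eq:tc} still holds almost surely, by absolute continuity, and
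\begin{equation}\label{eq:dp}
H(\operatorname{Law}Y\,|\,\mathbf Q_y)\leq\Ent(B).
\end{equation}

Let $\phi_t$ be the flow of $\dot x=\beta(x)$, and set
\begin{equation*}
\varphi(t)=\phi_t(x),\quad\Lambda(t)=N\int_0^t\beta(\varphi(s))\,ds,\quad A(t)=D\beta(\varphi(t)),\quad e(u)=P(u)-u-B(u).
\end{equation*}
The matrix $A$ is bounded and Lipschitz in $t$. The \emph{linearized error} is the solution on $[0,L]$ of
\begin{equation}\label{eq:z}
z(t)=z_0+\int_0^tA(s)z(s)\,ds+e(\Lambda(t)),\qquad z_0=N(x-y).
\end{equation}
It involves only the deterministic clock $\Lambda$. We will also use the modulus of continuity
\begin{equation}\label{eq:mod}
|B_k(u)-B_k(u')|\leq C\sqrt{(1+|u-u'|)\ln N},\qquad0\leq u,u'\leq N^2.
\end{equation}
By a union bound over integer times, Brownian motion satisfies \eqref{eq:mod} outside an event of probability $N^{-10}$.

\subsection{The result}

The next statement is deterministic. Its proof starts with the argument of \cite[Lemma 3.2]{Kurtz78} and \cite[Proposition 3]{Chevallier}. The new point is that the term controlled there by the modulus of continuity becomes negligible once it is integrated in time.

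\begin{proposition}\label{prop:stab}
Suppose that \eqref{eq:tc} holds on $[0,L']$ and that \eqref{eq:mod} holds. Suppose also that $|X-\varphi|\leq N^{-0.45}$ on $[0,L']$, that $\Lambda_k(L)\leq\Lambda_k^X(L')$ for all $k$, and that
\begin{equation*}
e^*:=|z_0|+\max_k\sup_{u\leq\Lambda^X_k(L')}|e_k(u)|\leq N^{0.01}.
\end{equation*}
Then
\begin{equation}\label{eq:clock}
\sup_{t\leq L'}\Big|\Lambda^X(t)-\Lambda^Y(t)-\int_0^{t\wedge L}Az\,ds\Big|\leq N^{-1/4},
\end{equation}
and
\begin{equation}\label{eq:sup}
N\sup_{t\leq L'}|X(t)-Y(t)|\leq C\Big(\ln N+e^*+\sup_{t\leq L}|z(t)|\Big).
\end{equation}
\end{proposition}
\begin{proof}
Put $D=N(X-Y)$ and $\delta=\Lambda^X-\Lambda^Y$. By \eqref{eq:tc},
\begin{equation}\label{eq:D}
D=z_0+\delta+e(\Lambda^X)+B(\Lambda^X)-B(\Lambda^Y).
\end{equation}
Hence \eqref{eq:mod} gives
\begin{equation}\label{eq:Dbound}
|D|\leq C(\ln N+e^*+|\delta|).
\end{equation}
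Since $|\dot\delta|\leq C|D|$, Gronwall's lemma yields $|D|+|\delta|\leq N^{0.02}$ on $[0,L']$. As $D\beta$ is Lipschitz, we obtain on $[0,L]$
\begin{equation}\label{eq:delta}
\dot\delta=AD+O(N^{-0.43})=A\big(z_0+\delta+e(\Lambda)+q_1+q_2\big)+O(N^{-0.43}),
\end{equation}
where $q_1=e(\Lambda^X)-e(\Lambda)$ and $q_2=B(\Lambda^X)-B(\Lambda^Y)$.

To integrate $q_1$ and $q_2$, consider two scalar clocks $\lambda_i(t)=N\int_0^tb_i$ with $K^{-1}\leq b_i\leq K$. Suppose that, on $[0,L]$, we have $|\lambda_1-\lambda_2|\leq Na$, and $|b_1(s)-b_2(s')|\leq a'$ whenever $|s-s'|\leq Ka$. For a bounded measurable function $f$,
\begin{equation*}
\int_0^tf(\lambda_i(s))\,ds=\int_0^{\lambda_i(t)}\frac{f(u)}{Nb_i(\lambda_i^{-1}(u))}\,du.
\end{equation*}
On the common range, $|\lambda_1^{-1}-\lambda_2^{-1}|\leq Ka$. Therefore, for $t\leq L$,
\begin{equation}\label{eq:cv}
\Big|\int_0^t\big(f(\lambda_1)-f(\lambda_2)\big)\,ds\Big|\leq C(a+La')\sup_{[0,\lambda_1(L)\vee\lambda_2(L)]}|f|.
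\end{equation}

For a coordinate of $q_1$, we can take $a,a'\leq CLN^{-0.45}$, and $|f|\leq N^{0.01}$. For a coordinate of $q_2$, we can take $a=N^{-0.98}$, and $|f|\leq C\sqrt{NL\ln N}$. In this second case, \eqref{eq:tc} and \eqref{eq:mod} give $|X(s)-Y(s')|\leq CN^{-0.98}$ for $|s-s'|\leq Ka$, so $a'\leq CN^{-0.98}$. In both cases, \eqref{eq:cv} gives $|\int_0^tq_i\,ds|\leq N^{-0.43}$.

Since $A$ is Lipschitz, an integration by parts gives $|\int_0^tAq_i\,ds|\leq CLN^{-0.43}$. By \eqref{eq:z} and \eqref{eq:delta}, the function $r(t)=\delta(t)-\int_0^tAz\,ds$ then satisfies
\begin{equation*}
r(t)=\int_0^tAr\,ds+O(LN^{-0.43}).
\end{equation*}
Gronwall's lemma gives $|r|\leq N^{-0.4}$ on $[0,L]$. On $[L,L']$, the function $\delta$ moves by at most $ChN^{0.02}$. This proves \eqref{eq:clock}. Finally, \eqref{eq:sup} follows from \eqref{eq:clock}, \eqref{eq:Dbound} and the identity $\int_0^tAz\,ds=z(t)-z_0-e(\Lambda(t))$.
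\end{proof}

\section{Applications of the main theorem}
\label{sec:applications}

\subsection{Arbitrary attractors}

Assumption \ref{ass} is needed only in the region visited by the processes. This covers mass action rates away from the boundary of the positive orthant.

\begin{corollary}\label{cor:attractor}
Let the rates be positive and $C^2$ on an open set $O\subset\R^d$. Let $V\subset O$ be compact and let $t_*>0$. Assume that the solutions of the fluid equation started in $V$ remain in $O$ up to time $t_*$, and lie in the interior of $V$ at time $t_*$. Then there is a constant $C'$ such that, for $x_0\in V$ and $T_N=o(N\ln\ln N)$, the processes can be coupled so that
\begin{equation*}
\Pro\Big(\sup_{t\leq T_N}|X^N(t)-Y^N(t)|\leq C'\,\frac{\ln N}N\Big)\to1.
\end{equation*}
\end{corollary}
\begin{proof}
Let $V'\subset O$ be a compact neighbourhood of the union of these trajectories on $[0,t_*]$. Modify the rates outside $V'$ so that Assumption \ref{ass} holds. By Bernstein's inequality and Gronwall's lemma, either process started in $V$ stays in the interior of $V'$ up to time $t_*$, and is then in $V$, outside an event whose probability is exponentially small in $N$. So both processes stay in the interior of $V'$ up to time $N^2$ with probability tending to one. Theorem \ref{thm:main} for the modified rates gives the result.
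\end{proof}

Such a set $V$ exists as soon as $x_0$ lies in the basin, for the flow in $O$, of a compact asymptotically stable set. The dynamics on that set is arbitrary and may be chaotic. The example of Section \ref{sec:about} has a coordinate which drifts to infinity, so we do not claim that the horizon is optimal in this compact setting.

\subsection{Passage near unstable states}

A process started at a saddle point takes a time of order $\ln N$ to choose where to go, and the noise is amplified to macroscopic size on the way. On this time scale, the choice $\eta=N^{\alpha-1}$ in Theorem \ref{thm:main} gives a bound of Berry--Esseen type for the whole trajectory.

\begin{corollary}
Under Assumption \ref{ass}, fix $a>0$ and $\alpha\in(0,1]$. For $N$ large, for all $x_0$, and for every Borel set $\mathcal S$ of paths on $[0,a\ln N]$,
\begin{equation*}
\Pro(X^N\in\mathcal S)\leq\Pro(Y^N\in\mathcal S')+C\sqrt{\frac{1+a/\alpha}N},
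\end{equation*}
where $\mathcal S'$ is the set of paths at uniform distance at most $N^{\alpha-1}$ from $\mathcal S$. The same holds with $X^N$ and $Y^N$ exchanged.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We keep the setting of Section \ref{sec:stability}. An event is called \emph{likely} if its complement has probability at most $CN^{-5}$. We write $\|V\|_\psi=\inf\{a>0:\E e^{|V|/a}\leq2\}$.

\subsection{A KMT lemma with weights}

We need to know that the KMT error, although it reaches $\ln N$, is of order one at the endpoint and on average. The construction is the dyadic scheme of \cite{KMT}, and its use for weighted integrals is in the spirit of \cite{Koltchinskii}. It relies on Tusn\'ady's inequalities \cite{BrM}: if $b$ is the $\operatorname{Bin}(n,1/2)$ quantile transform of a standard Gaussian variable $Z$, then
\begin{equation}\label{eq:tus}
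\Big|b-\frac n2\Big|\leq1+\frac{\sqrt n}2|Z|,\qquad\Big|b-\frac n2-\frac{\sqrt n}2Z\Big|\leq1+\frac{Z^2}8.
\end{equation}

\begin{lemma}\label{lem:kmt}
Let $1\leq\ell\leq N^2$. A unit Poisson process $P$ and a Brownian motion $B$ can be coupled so that $e(u)=P(u)-u-B(u)$ satisfies, for every bounded measurable deterministic function $f$,
\begin{equation*}
\Pro\Big(\sup_{u\leq\ell}|e(u)|>C\ln N\Big)\leq N^{-10},\qquad\|e(\ell)\|_\psi\leq C,\qquad\Big\|\frac1\ell\int_0^\ell fe\,du\Big\|_\psi\leq C\|f\|_\infty.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\ell^*=2^p\ell$ with $p=\lceil2\log_2N\rceil$. For a dyadic subinterval $I$ of $[0,\ell^*]$, with halves $I_-$ and $I_+$, let $\sqrt{|I|}Z_I$ be the increment of $B$ on $I_-$ minus its increment on $I_+$. The $Z_I$ are independent standard Gaussian variables.

Give $[0,\ell^*]$ a Poisson number of points of mean $\ell^*$, independent of $B$. If $I$ has $n_I$ points, let $n_{I_-}$ be the $\operatorname{Bin}(n_I,1/2)$ quantile transform of $Z_I$, and let $n_{I_+}=n_I-n_{I_-}$. These counts define a Poisson process $P$. Let $\mathsf t_I$ be the tent function of height $1$ on $I$. Then
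\begin{equation}\label{eq:schauder}
e(u)=\frac u{\ell^*}e(\ell^*)+\sum_Id_I\mathsf t_I(u),\qquad d_I=n_{I_-}-\frac{n_I}2-\frac{\sqrt{|I|}}2Z_I.
\end{equation}
The partial sums are the linear interpolations of $e$. So they are bounded, and they converge at dyadic points and almost everywhere.

Put $\chi_I=|\sqrt{n_I}-\sqrt{|I|}|$. The Chernoff bound gives $\Pro(\chi_I\geq r)\leq2e^{-r^2}$, and \eqref{eq:tus} gives
\begin{equation}\label{eq:dI}
|d_I|\leq C(1+Z_I^2+\chi_I^2),\qquad\chi_{I_\pm}\leq\chi_I/\sqrt2+C(1+|Z_I|).
\end{equation}
In particular $\|d_I\|_\psi\leq C$.

For $u\leq\ell$, the first term of \eqref{eq:schauder} has $\psi$-norm at most $C\ell/\sqrt{\ell^*}\leq C$. The intervals strictly containing $[0,\ell]$ also contribute at most $C$, because $\mathsf t_I(u)\leq2\ell/|I|$. This bounds $\|e(\ell)\|_\psi$. For the $2^i$ subintervals of $[0,\ell]$ of length $2^{-i}\ell$, the $d_I$ are independent and centered. By Bernstein's inequality, their contribution to $\ell^{-1}\int_0^\ell fe\,du$ has $\psi$-norm at most $C2^{-i/2}\|f\|_\infty$. Summing over $i$ gives the third bound.

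For the first bound, consider the dyadic grid whose mesh lies in $(1/2,1]$. At a grid point, \eqref{eq:schauder} involves one branch of $O(\ln N)$ nested intervals. Along this branch, \eqref{eq:dI} gives
\begin{equation*}
\sum_I|d_I|\leq C\chi_{[0,\ell^*]}^2+C\sum_I(1+Z_I^2).
\end{equation*}
The right-hand side is at most $C\ln N$ outside an event of probability $N^{-13}$. The same holds for the first term of \eqref{eq:schauder} on $[0,\ell]$, and for the oscillation of $e$ between two neighbouring grid points. A union bound ends the proof.
\end{proof}

\subsection{Removing entropy by a displacement}

The next lemma keeps $m$ linear functionals of the noise fixed and removes almost all the other entropy. It is a conditional and stopped version of F\"ollmer's construction \cite{Follmer}. We use the following consequence of Girsanov's theorem \cite{Lehec}: a Brownian motion plus an adapted drift $\int_0^\cdot u\,ds$ has entropy at most $\frac12\E\int|u|^2ds$.

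\begin{lemma}\label{lem:ent}
Let $\mathbf W$ be Wiener measure for $\R^m$-valued paths on $[0,L+1]$, and let $\mathcal H=L^2([0,L+1];\R^m)$. Let $f_1,\dots,f_m$ be orthonormal in $\mathcal H$, and let $\xi=(\int f_i\cdot dw)_{i\leq m}$. Suppose that $w$ has law $\rho\,\mathbf W$, with $1/2\leq\rho\leq2$ and $\|\rho-1\|_{L^4(\mathbf W)}\leq\alpha$. Then, for every $r>0$, there is $v=v(w)\in\mathcal H$, orthogonal to all the $f_i$, such that
\begin{equation*}
|v|_{\mathcal H}\leq r,\qquad\E|v|_{\mathcal H}^2\leq C\alpha^2,\qquad\Ent\Big(w-\int_0^\cdot v\,ds\Big)\leq\Ent(\xi)+C\frac{\alpha^4}{r^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $V$ be a linear isometry from $L^2[0,1]$ onto the orthogonal complement of the $f_i$. Under $\mathbf W$, the process $\hat w(t)=\int V\mathbf 1_{[0,t]}\cdot dw$ is a Brownian motion independent of $\xi$. Let $(b_n)$ be a smooth orthonormal basis of $L^2[0,1]$. The path $w$ is recovered from $(\xi,\hat w)$ by the almost surely uniformly convergent series
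\begin{equation*}
w=\sum_i\xi_i\int_0^\cdot f_i\,ds+\sum_n\Big(\int b_n\,d\hat w\Big)\int_0^\cdot Vb_n\,ds.
\end{equation*}
Under this map, subtracting $\int_0^\cdot u\,ds$ from $\hat w$ amounts to subtracting $\int_0^\cdot Vu\,ds$ from $w$.

Let $\rho_t=\E_{\mathbf W}[\rho\,|\,\xi,\ \hat w(s),\,s\leq t]$, and write $d\rho_t=\rho_tu_t\,d\hat w(t)$. Under $\rho\,\mathbf W$, the process $\hat w-\int_0^\cdot u\,ds$ is a Brownian motion independent of $\xi$. Since $1/2\leq\rho_t\leq2$, the Burkholder--Davis--Gundy inequality gives $\E(\int_0^1u^2ds)^2\leq C\alpha^4$.

Let $\tau$ be the first time at which $\int_0^tu^2ds=r^2$, with $\tau=1$ if there is none. Put $v=V(u\mathbf 1_{[0,\tau]})$. The first two bounds are then clear. Given $\xi$, the process $\hat w-\int_0^{\cdot\wedge\tau}u\,ds$ is a Brownian motion with drift $u\mathbf 1_{(\tau,1]}$. Its mean conditional entropy is therefore at most
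\begin{equation*}
\frac12\E\Big(\int_0^1u^2ds-r^2\Big)_+\leq C\frac{\alpha^4}{r^2}.
\end{equation*}
The chain rule for entropy concludes the proof.
\end{proof}

\subsection{The linearized problem}

The main point of the next proposition is that the bounds on the entropy and on $z(L)$ do not grow with $L$.

\begin{proposition}\label{prop:lin}
Let $|z_0|\leq\ln^2N$. One can construct independent unit Poisson processes $P_k$ and continuous processes $B_k$ on $[0,\Lambda_k(L)]$, and a likely event $E_0$, such that
\begin{equation*}
\Ent(B)\leq C\,\frac{1+|z_0|^2}N,\qquad\E\big[|z(L)|^2\mathbf 1_{E_0}\big]\leq C.
\end{equation*}
Moreover, on $E_0$, the bound \eqref{eq:mod} holds on these intervals, $|z(L)|\leq C\ln N$, and
\begin{equation*}
\sup_{t\leq L}\big(|e(\Lambda(t))|+|z(t)|\big)\leq C\big(\ln N+|z_0|+e^{CL}\big).
\end{equation*}
\end{proposition}
\begin{proof}
Let $\Phi(t,s)$ be the resolvent of $\dot z=Az$. Put $\sigma(t)=\operatorname{diag}\big(\sqrt{\beta_k(\varphi(t))}\big)$ and $\bar P(t)=P(\Lambda(t))-\Lambda(t)$. We describe $B$ by the process $w$ such that
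\begin{equation}\label{eq:Bw}
B(\Lambda(t))=\sqrt N\int_0^t\sigma\,dw,\qquad t\leq L.
\end{equation}
This linear correspondence preserves Wiener measure and Cameron--Martin norms. We let $w$ run on one auxiliary interval $[L,L+1]$, and define
\begin{equation*}
z^w(t)=\int_0^t\Phi(t,s)\big(d\bar P-\sqrt N\sigma\,dw\big),\qquad
\Xi(w)=\int_0^L\Phi(L,s)\sigma\,dw+\frac{w(L+1)-w(L)}{\sqrt L}.
\end{equation*}
The integrands are Lipschitz, so these integrals make sense path by path. The function $z^w$ solves \eqref{eq:z} with $z_0=0$, and
\begin{equation}\label{eq:star}
z^w(L)=\int_0^L\Phi(L,s)\,d\bar P-\sqrt N\,\Xi(w)+\sqrt{N/L}\,\big(w(L+1)-w(L)\big).
\end{equation}

\emph{Step 1: cancelling the errors by a drift.} Apply Lemma \ref{lem:kmt} independently on each interval $[\Lambda_k(j-1),\Lambda_k(j)]$, for $k\leq m$ and $j\leq L$. This gives $P$ and, through \eqref{eq:Bw}, a Brownian motion $w^0$. Extend $w^0$ independently to $[0,L+1]$, and put $G=w^0(L+1)-w^0(L)$.

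For $t\in[j-1,j]$, let $\bar e_j(t)=\int_{j-1}^t(d\bar P-\sqrt N\sigma\,dw^0)$. Put $J_0=0$ and
\begin{equation*}
J_j=\int_{j-1}^j\Phi(j,s)\,d\bar e_j(s)=\bar e_j(j)+\int_{j-1}^j\Phi(j,s)A(s)\bar e_j(s)\,ds.
\end{equation*}
By Lemma \ref{lem:kmt}, the variables $|J_j|+|\bar e_j(j)|$ are independent with bounded $\psi$-norms. Since $L\leq\ln N$, it is likely that
\begin{equation}\label{eq:good}
\max_j\sup_{[j-1,j]}|\bar e_j|+\sum_{j\leq L}\big(|J_j|+|\bar e_j(j)|\big)\leq C\ln N.
\end{equation}
Define the drift
\begin{equation*}
a(s)=N^{-1/2}\sigma(s)^{-1}\Phi(s,j)J_j\ \text{ on }(j,j+1],\ 0\leq j<L,\qquad a(s)=\sqrt{L/N}\,J_L\ \text{ on }(L,L+1].
\end{equation*}
It is adapted to the filtration generated at time $t$ by $w^0$ up to $t$ and by $\bar P$ up to $\lfloor t\rfloor$. The process $w^0$ is a Brownian motion in this filtration. Let
\begin{equation*}
\mathcal E_t=\exp\Big(-\int_0^ta\cdot dw^0-\frac12\int_0^t|a|^2ds\Big),
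\end{equation*}
let $\tau$ be the minimum of $L+1$ and the exit time of $\mathcal E$ from $(1/2,2)$, and put $\tilde w=w^0+\int_0^{\cdot\wedge\tau}a\,ds$.

Under $\mathcal E_\tau\Pro$, the process $\tilde w$ is a Brownian motion. So its law under $\Pro$ is $\rho\,\mathbf W$, where $\rho(\tilde w)$ is the conditional expectation of $1/\mathcal E_\tau$ given $\tilde w$, computed under $\mathcal E_\tau\Pro$. With the Burkholder--Davis--Gundy inequality, this gives
\begin{equation}\label{eq:rho}
\frac12\leq\rho\leq2,\qquad\|\rho-1\|_{L^4(\mathbf W)}\leq C\|\mathcal E_\tau-1\|_{L^4}\leq C\big\||a|_{\mathcal H}\big\|_{L^4}\leq C\sqrt{L/N}.
\end{equation}

Under \eqref{eq:good}, we have $|a|_{\mathcal H}^2\leq N^{-1/2}$. By the exponential martingale inequality, it is therefore likely that $\tau=L+1$. Let $E_0$ be the event that $\tau=L+1$, that \eqref{eq:good} holds, and that the Brownian motions associated with $w^0$ by \eqref{eq:Bw} satisfy \eqref{eq:mod}. On $E_0$, induction on $j$ gives
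\begin{equation*}
z^{\tilde w}(t)=(j+1-t)\Phi(t,j)J_j+\int_j^t\Phi(t,s)\,d\bar e_{j+1}(s),\qquad j\leq t\leq j+1\leq L.
\end{equation*}
Hence $z^{\tilde w}(L)=J_L$. By \eqref{eq:good}, both $z^{\tilde w}$ and $\bar P-\sqrt N\int_0^\cdot\sigma\,d\tilde w$ are bounded by $C\ln N$ on $[0,L]$. In \eqref{eq:star}, the two terms $J_L$ cancel, so that
\begin{equation}\label{eq:Xi}
\Xi(\tilde w)=\frac1{\sqrt N}\int_0^L\Phi(L,s)\,d\bar P+\frac G{\sqrt L}\qquad\text{on }E_0.
\end{equation}
The law of the right-hand side does not depend on the KMT construction.

\emph{Step 2: the entropy of $\Xi(\tilde w)$.} Let $\Sigma$ be the covariance matrix of $\Xi$ under $\mathbf W$, and let $\xi=\Sigma^{-1/2}\Xi(\tilde w)$. We claim that
\begin{equation}\label{eq:entxi}
\Ent(\xi)\leq C/N.
\end{equation}
Put $g(s)=\Sigma^{-1/2}\Phi(L,s)$. By \eqref{eq:Xi}, $\xi$ coincides on $E_0$ with
\begin{equation*}
\xi^*=N^{-1/2}\int_0^Lg\,d\bar P+(L\Sigma)^{-1/2}G,
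\end{equation*}
a sum of two independent terms whose covariance matrices add up to the identity.

Since $\int_0^Lg\sigma^2g^{\mathsf T}ds\leq\mathrm{Id}$, we have $\int_0^L|g|^2ds\leq C$. Since $\dot g=-gA$, the norm of $g$ varies by a bounded factor on unit intervals. It follows that $\sup|g|\leq C$ and $\int_0^L|g|^3ds\leq C$, however unstable the flow is. The Laplace transform of a Poisson integral then gives, for $\lambda\in\mathbb C^m$ with $|\lambda|\leq\sqrt N$,
\begin{equation}\label{eq:laplace}
\E e^{\lambda\cdot\xi^*}=\exp\Big(\frac{\lambda\cdot\lambda}2+\varrho(\lambda)\Big),\qquad|\varrho(\lambda)|\leq\frac{C|\lambda|^3}{\sqrt N},
\end{equation}
where the product is bilinear.

Let $p$ be the density of $\xi^*$ and $p_0$ the standard Gaussian density. For $q\in\R^m$ with $|q|\leq\ln N$, Fourier inversion along $\lambda=q+i\theta$ gives
\begin{equation*}
p(q)=(2\pi)^{-m}\int_{\R^m}e^{-\lambda\cdot q}\,\E e^{\lambda\cdot\xi^*}\,d\theta.
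\end{equation*}
Let $c>0$ be a small constant. For $|\theta|\leq c\sqrt N$, the integrand is $\exp(-|q|^2/2-|\theta|^2/2+\varrho(\lambda))$, with $|\varrho(\lambda)|\leq1+|\theta|^2/4$. For $|\theta|>c\sqrt N$, we use the Gaussian part of $\xi^*$ and the bound $|L\Sigma|\leq e^{CL}$: the modulus of the integrand is at most $C\exp(-|q|^2/2-|\theta|^2/\sqrt N)$. Using $|e^\varrho-1|\leq|\varrho|e^{|\varrho|}$ on the first region, we obtain
\begin{equation*}
\Big|\frac{p(q)}{p_0(q)}-1\Big|\leq\frac{C(1+|q|^3)}{\sqrt N},\qquad|q|\leq\ln N.
\end{equation*}
By \eqref{eq:laplace} and the Chernoff bound, both densities give mass at most $N^{-5}$ to $\{|q|>\ln N\}$. Hence $\int(\sqrt p-\sqrt{p_0})^2\leq C/N$.

By \eqref{eq:rho}, $\xi$ has a density $\rho_0p_0$ with $\rho_0\leq2$. This density is within $CN^{-5}$ of $p$ in $L^1$, because $E_0$ is likely. Therefore
\begin{equation*}
\Ent(\xi)\leq\int(\rho_0-1)^2p_0\leq C\int(\sqrt{\rho_0}-1)^2p_0\leq C/N,
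\end{equation*}
which is \eqref{eq:entxi}.

\emph{Step 3: removing the other entropy.} Apply Lemma \ref{lem:ent} to $\tilde w$ and $\xi$, with $\alpha=C\sqrt{L/N}$ and $r=L/\sqrt N$. Then $\alpha^4/r^2\leq C/N$. So $w'=\tilde w-\int_0^\cdot v\,ds$ satisfies $\Ent(w')\leq C/N$ and $\Xi(w')=\Xi(\tilde w)$. By \eqref{eq:star}, on $E_0$,
\begin{equation*}
z^{w'}(L)=J_L-\sqrt{N/L}\int_L^{L+1}v\,ds.
\end{equation*}
The last term is at most $\sqrt L$ in norm, and its second moment is at most $C$. Since $\sqrt N|v|_{\mathcal H}\leq L$, replacing $\tilde w$ by $w'$ changes $e(\Lambda(\cdot))$ and $z$ by at most $e^{CL}$ on $[0,L]$.

\emph{Step 4: the initial gap.} Let $a_0(s)=N^{-1/2}\sigma(s)^{-1}\Phi(s,0)z_0\mathbf 1_{[0,1]}(s)$. Put $w=w'+\int_0^\cdot a_0\,ds$, and define $B$ by \eqref{eq:Bw}. The solution of \eqref{eq:z} is
\begin{equation*}
z(t)=z^{w'}(t)+(1-t)_+\Phi(t,0)z_0,
\end{equation*}
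so $z(L)=z^{w'}(L)$. All the bounds on $z$ and $e$ follow. The Cameron--Martin formula and the entropy inequality $\E\int a_0\cdot dw'\leq\Ent(w')+\frac12|a_0|^2_{\mathcal H}$ give
\begin{equation*}
\Ent(B)\leq\Ent(w)=\Ent(w')+\E\int a_0\cdot dw'+\tfrac12|a_0|_{\mathcal H}^2\leq2\Ent(w')+|a_0|_{\mathcal H}^2\leq C\,\frac{1+|z_0|^2}N.
\end{equation*}
Finally, on $E_0$, the difference $w-w^0$ has Cameron--Martin norm at most $1$. So $B$ satisfies \eqref{eq:mod}, with a larger constant.
\end{proof}

\subsection{One block}

Proposition \ref{prop:lin} controls the error at the deterministic clock values $\Lambda(L)$. The two processes finish the block at random clock values, where the KMT error is only known to be $O(\ln N)$. The additional time $h$ is used to predict those values and to place the end of a last KMT coupling there.

\begin{proposition}\label{prop:block}
Let $z_0=N(x-y)$ satisfy $|z_0|\leq\ln^2N$. One can construct on $[0,L']$ the chain $X$ started at $x$, a continuous process $\tilde Y$ started at $y$, and a likely event $E$, such that
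\begin{equation*}
H(\operatorname{Law}\tilde Y\,|\,\mathbf Q_y)\leq C\,\frac{1+|z_0|^2}N,\qquad\E\big[N^2|X(L')-\tilde Y(L')|^2\mathbf 1_E\big]\leq C,
\end{equation*}
and, on $E$,
\begin{equation*}
N|X(L')-\tilde Y(L')|\leq C\ln N,\qquad N\sup_{t\leq L'}|X(t)-\tilde Y(t)|\leq C\big(\ln N+|z_0|+e^{CL}\big).
\end{equation*}
\end{proposition}
\begin{proof}
Put $U=\Lambda(L)$, $t_1=L-h$ and $\Gamma=\ln N+|z_0|+e^{CL}$, with the exponent of Proposition \ref{prop:lin}. Take $P$ and $B$ up to $U$ from that proposition.

\emph{Construction.} The event that $\Lambda^X_k(t_1)<U_k$ for all $k$ is determined by $P$ up to $U$. On this event, so is $X$ on $[0,t_1]$, and we define
\begin{equation*}
R=\Lambda^X(t_1)+N\int_0^{2h}\beta\big(\phi_s(X(t_1))\big)\,ds-U,\qquad R'=R-\int_0^LAz\,ds.
\end{equation*}
If this event fails, or if some coordinate of $R$ or $R'$ lies outside $[1,N]$, set all the coordinates of $R$ and $R'$ equal to $N$.

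Conditionally on everything so far, take independent pairs $(P_k^*,B_k^*)$, coupled by Lemma \ref{lem:kmt} on $[0,R_k]$ and continued independently afterwards. Let $\hat e(u)=P^*(u)-u-B^*(u)$. Extend $P$ and $B$ by
\begin{equation*}
P_k(U_k+u)=P_k(U_k)+P_k^*(u),\qquad B_k(U_k+u)=B_k(U_k)+\sqrt{R_k'/R_k}\;B_k^*\big(uR_k/R_k'\big).
\end{equation*}
The continuation of $P$ consists of independent unit Poisson processes, independent of the first parts. By Brownian scaling, the continuation of $B$ consists of independent Brownian motions, independent of the first parts. So $P$ drives a chain $X$ with the correct law, and $\Ent(B)$ is unchanged. Draw $\tilde Y$ from $\mathsf K_y(B,\cdot)$. The entropy bound follows from \eqref{eq:dp}.

\emph{The uniform bound.} By Bernstein's inequality and Gronwall's lemma, it is likely that
\begin{equation*}
\sup_{t\leq L'}|X(t)-\varphi(t)|\leq N^{-0.45},\qquad\sup_{s\leq2h}\big|X(t_1+s)-\phi_s(X(t_1))\big|\leq\sqrt{h/N}\,\ln N.
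\end{equation*}
Let $E$ be the likely event on which these bounds and $E_0$ hold, $B$ and $B^*$ satisfy \eqref{eq:mod}, and $|\hat e_k|\leq C\ln N$ on $[0,R_k+1]$ for all $k$. We work on $E$.

We have $|\Lambda^X-\Lambda|\leq CLN^{0.55}$, which is much smaller than $Nh=N^{0.6}$. Hence $\Lambda_k^X(t_1)<U_k<\Lambda_k^X(L')$, and $R_k$ is of order $N^{0.6}$. Moreover $|R-R'|\leq C\Gamma$, by \eqref{eq:z}. So the default values of $R$ and $R'$ are not used, and
\begin{equation}\label{eq:pred}
|\Lambda^X(L')-U-R|\leq CNh\sqrt{h/N}\,\ln N=CN^{-0.1}\ln N\leq1/2.
\end{equation}
For $u\leq R_k+1$, we have $|u-uR_k/R_k'|\leq C\Gamma$. By \eqref{eq:mod},
\begin{equation*}
|e_k(U_k+u)-e_k(U_k)|\leq|\hat e_k(u)|+C\sqrt{\Gamma\ln N}+C\Gamma\sqrt{\ln N/R_k}\leq C\Gamma.
\end{equation*}
Thus Proposition \ref{prop:stab} applies, with $e^*\leq C\Gamma\leq N^{0.01}$, and \eqref{eq:sup} gives the uniform bound.

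\emph{The endpoint.} By \eqref{eq:clock} and \eqref{eq:pred}, the clock of $\tilde Y$ at time $L'$ is within distance $1$ of $U+R'$. In \eqref{eq:tc}, replace the two clocks by $U+R$ and $U+R'$. Since $z_0+R-R'+e(U)=z(L)$, we find
\begin{equation*}
N\big(X_k(L')-\tilde Y_k(L')\big)=z_k(L)+\hat e_k(R_k)+\Big(1-\sqrt{R_k'/R_k}\Big)B_k^*(R_k)+\epsilon_k.
\end{equation*}
Here $|\epsilon_k|$ is at most $1$ plus the oscillation of $P_k$ within distance $1$ of $U_k+R_k$, plus that of $B_k$ within distance $1$ of $U_k+R'_k$.

These two points were chosen before the continuations were drawn. So the two oscillations have bounded $\psi$-norms, as does $\hat e_k(R_k)$. On $E$, these three quantities are at most $C\ln N$, and the third term is at most $C\Gamma\sqrt{\ln N/R_k}\leq1$. The bounds on $z(L)$ in Proposition \ref{prop:lin} complete the proof.
\end{proof}

\subsection{Conclusion}

Let $L=\lfloor c\ln(N\eta)\rfloor$, where $c\leq c_0$ is so small that the term $e^{CL}$ in Proposition \ref{prop:block} is at most $\sqrt{N\eta}$. Since $\eta\leq1$, we have $L\leq c_0\ln N$. If the constant of Theorem \ref{thm:main} is large, then $N$ and $N\eta$ are large, and $L\geq\frac c2\ln(N\eta)\geq1$.

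Starting from $x=y$, we construct $X$ and $\tilde Y$ on consecutive blocks of length $L'$. As long as the events $E$ of all the previous blocks have occurred, we apply Proposition \ref{prop:block} at the current positions. This is allowed because $|z_0|\leq C\ln N$. After a failure, we let $X$ and $\tilde Y$ evolve independently, as the chain and the diffusion. The construction is measurable in $(x,y)$, since $x$ ranges over a countable set and $y$ enters only through explicit formulas and the kernel $\mathsf K_y$.

The process $X$ has the law of the chain. Before the first failed block,
\begin{equation*}
|X(t)-\tilde Y(t)|\leq C\,\frac{\ln N+\sqrt{N\eta}}N.
\end{equation*}
If the constant of the theorem is large enough, this is at most $\eta$, even after multiplication by the Lipschitz constant of the map used in the reduction of Section \ref{sec:stability}. A failure occurs in the first $n$ blocks with probability at most $CnN^{-5}$.

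Given the whole past, a block of $\tilde Y$ has entropy at most $C(1+|z_0|^2)/N$ with respect to the diffusion started at the same point, and zero entropy after a failure. By Proposition \ref{prop:block} applied to the previous block, this entropy has mean at most $C/N$. By convexity, the same bound holds when we condition on the past of $\tilde Y$ alone. The chain rule then bounds the entropy of $\tilde Y$ on $[0,nL']$ by $Cn/N$. By Pinsker's inequality, its total variation distance to the law of the diffusion on this interval is at most $C\sqrt{n/N}$.

Finally, we use the existence of maximal agreement couplings \cite{SS,Vollering}. Two random sequences with values in a Polish space can be coupled so that, for every $n$, the probability that their first $n$ terms are not all equal is the total variation distance between the laws of these $n$ terms. Apply this to the blocks of $\tilde Y$ and those of the diffusion $Y$, and glue the result with $(X,\tilde Y)$ along $\tilde Y$. For every $n$,
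\begin{equation*}
\Pro\Big(\sup_{t\leq nL'}|X(t)-Y(t)|>\eta\Big)\leq CnN^{-5}+C\sqrt{n/N}.
\end{equation*}
Take $n=1+\lfloor T/L'\rfloor$. If $n\leq N$, this gives \eqref{eq:main}. If $n>N$, the right-hand side of \eqref{eq:main} exceeds $1$ once its constant is large enough. Theorem \ref{thm:main} is proved.\qed

\end{document}
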